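\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{{\rm F}}

\title{A Randomized SVD Merging Algorithm with Logarithmic Expected Error on Arbitrary Trees and Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rank $d$ SVD of a distributed matrix can be computed in one sweep up a tree whose nodes each forward $d+p$ linear combinations of the columns they receive. On a tree of depth $q$, known rules are within a factor $1+\min\{q,d/(p+1)\}$ of the optimal squared Frobenius error. In this paper a randomized rule is proven to achieve the factor $O(\log(2+d/(p+1)))$ in expectation, in exact arithmetic, for every matrix and tree chosen independently of its randomness. It uses shared random matrices and $O(d^2)$ extra numbers per message, and it extends to gossip protocols on networks with cycles. Further, for the factorization whose right factor is accumulated from the merges, the best possible factor is determined on every tree whose internal nodes have at least two children. Among all rules that forward linear combinations, it is $1+\Theta(\min\{q,\log(1+d/(p+1))\})$ with randomization and $1+\Theta(\min\{q,d/(p+1)\})$ without.
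\end{abstract}

\section{Introduction}

The truncated singular value decomposition (SVD) provides the best rank $d$ approximation $(A)_d$ of a matrix $A\in\mathbb{C}^{D\times N}$. Its squared error,
\begin{align}
\tau(A):=\|A-(A)_d\|_\F^2=\sum_{i>d}\sigma_i^2(A),
\end{align}
is the benchmark for principal component analysis, model reduction and data compression. In many of these applications $A=[A^1|A^2|\cdots|A^M]$ is never available as a whole, because its blocks are measured at different places and times.

Classical updating methods absorb the blocks one after another \cite{ZhaSimon,Brand,Baker}. Iwen and Ong \cite{IwenOng} arranged the computation on a tree. Each node concatenates the scaled left singular vectors sent by its children, truncates the resulting proxy matrix to rank $d$, and sends the result to its parent. For a balanced tree with $q$ levels they bounded the error, up to a unitary factor on the right, by $((1+\sqrt2)^{q+1}-1)\sqrt{\tau(A)}$. Such merges have since been used, for example, in federated PCA \cite{Grammenos}. Himpe, Leibner and Rave \cite{HAPOD} treated general trees and showed that the squared truncation errors simply add, which leads to the bound $(q+1)\tau(A)$ for the squared error. Neither bound helps on a network that keeps merging indefinitely.

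The dependence on $q$ can be traded for a dependence on $d$. Frequent Directions \cite{Liberty,GLPW} shrinks all the singular values at each truncation, and it is a mergeable summary in the sense of \cite{Agarwal}. If $d+p$ columns are forwarded, its squared error is at most
\begin{align}
\Big(1+\frac{d}{p+1}\Big)\tau(A)
\label{eq:classical}
\end{align}
on every tree. The same dependence on the oversampling $p$ governs optimal column selection \cite{GS} and the randomized SVD \cite{HMT,EW}. The known space lower bounds \cite{GLPW} are stated up to constant factors, so they do not distinguish $d$ columns from $2d$. Better distributed guarantees are available if the data can be revisited in a second round \cite{BWZ}. For a single sweep with messages of rank $d$, which is the setting of \cite{IwenOng}, the best squared error ratio we are aware of is $1+\min\{q,d\}$.

In this paper, we determine how small this ratio can be. The error is that of the rank $d$ factorization whose right factor is accumulated from the merges. For rules that forward linear combinations of the columns they receive, and for every tree of depth $q$ whose internal nodes have at least two children, the optimal ratio is
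\begin{align}
1+\Theta\Big(\min\Big\{q,\ \log\Big(1+\frac{d}{p+1}\Big)\Big\}\Big)
\label{eq:main}
\end{align}
if randomization is allowed. Here the error is taken in expectation, and the input is independent of the randomness. For deterministic rules the optimal ratio is $1+\Theta(\min\{q,d/(p+1)\})$, and it equals $1+\min\{q,d\}$ when $p=0$. Thus the existing methods are optimal among deterministic rules, and randomization improves their dependence on $d$ exponentially. The new algorithm needs shared randomness and one additional $(2d+2)\times(2d+2)$ matrix per message. Its guarantee also covers the singular values, the left singular subspace, and the error measure of \cite{IwenOng}, for which it gives $O(\sqrt{\log(d+1)})\sqrt{\tau(A)}$ at any depth with $p=0$. We do not claim that \eqref{eq:main} is optimal if only the left singular subspace is wanted.

Several ingredients come from earlier work. The gap between $d$ and $\log d$ resembles the gap between deterministic and randomized paging \cite{SleatorTarjan,Fiat}, and our lower bounds adapt the paging adversaries. Shrinking only part of a sketch was proposed in \cite{Desai}. Choosing a low rank approximation from a small random projection of the data is standard \cite{CW,Cohen}. Applying a matrix exponential to random vectors is the device behind sketched matrix multiplicative weights \cite{Carmon}, and slowly changing subspaces for a single stream are studied in \cite{WZ}. The new difficulty is that a merge combines two summaries with unrelated histories, and this may happen arbitrarily often along a path. We handle it with a concave potential that bounds how far the discarded directions can move throughout the tree, together with a chaining argument in the manner of Dudley \cite{Dudley}.

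The paper is organized as follows. Section~\ref{sec:approach} introduces the algorithm, proves its error bound, extends the bound to networks with cycles, and discusses the cost. Section~\ref{sec:lower} proves the lower bounds and establishes \eqref{eq:main}.

\section{A Guided (Hierarchical) SVD Approach}
\label{sec:approach}

The idea is easiest to see when $p=0$ and the data contain $d+1$ directions of about equal energy. Every node must then give up one direction. If two children give up different ones, their parent receives all $d+1$ and must discard again, so that a loss of order $\tau(A)$ can recur at every level. A fixed deterministic choice is no remedy, since later data may make the chosen direction important. We therefore let every node choose at random among its weak directions, using the \emph{same} random vectors. Nodes with similar data then discard in similar directions, and the energy available in a given direction can be lost only once.

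\subsection{Mathematical Preliminaries}

Fix integers $d\ge1$ and $p\ge0$, and put $r=d+p$. We assume $d\le\min\{D,N\}$ and exact arithmetic. The letter $C$ denotes absolute constants whose values may change. Everything below also holds over $\mathbb R$ with real Gaussian matrices.

A \emph{merge tree} is a finite rooted tree with a block $A^i$ at each leaf. Its depth $q$ is the largest number of edges from the root to a leaf. We write $u\le v$ if $u$ lies in the subtree rooted at $v$. The concatenation of the blocks in that subtree is $A_v$.

\begin{definition}
\label{def:rule}
At a leaf let $X_v=A_v$. At any other node let $X_v=[B_{c_1}|\cdots|B_{c_n}]$, where $c_1,\dots,c_n$ are the children of $v$. A \emph{linear merge rule} sets $B_v=X_vK_v$, where $K_v$ has at most $r$ columns, and at most $d$ columns at the root. The matrix $K_v$ may be any function of the tree, the blocks below $v$, and shared randomness. The rule is \emph{contractive} if $\|K_v\|_2\le1$ always.
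\end{definition}

Thus $B_v=A_vW_v$, where $W_v=K_v$ at a leaf and $W_v=\diag(W_{c_1},\dots,W_{c_n})K_v$ elsewhere. Writing $B$ and $W$ for these matrices at the root, the computed approximation is
\begin{align*}
\hat A:=BW^{\dagger}=AWW^\dagger .
\end{align*}
This is the best approximation of $A$ whose right singular vectors lie in the range of $W$. For the usual truncation rule it is the product of the computed SVD factors. For contractive rules, a single quantity controls all the errors of interest.

\begin{lemma}
\label{lem:measures}
For a contractive rule let $\mathcal E:=\|A\|_\F^2-\|B\|_\F^2$. Then $BB^*\preceq AA^*$, so $\mathcal E$ is the trace norm of $AA^*-BB^*$ and equals $\sum_i|\sigma_i^2(A)-\sigma_i^2(B)|$. Moreover,
\begin{align*}
\|A-BB^\dagger A\|_\F^2\le\|A-\hat A\|_\F^2\le\mathcal E
\qquad\text{and}\qquad
\min_{V\ {\rm unitary}}\|[B|0]-AV\|_\F^2\le\mathcal E ,
\end{align*}
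where $[B|0]$ is $B$ padded to size $D\times N$.
\end{lemma}

\begin{proof}
Since $\|W\|_2\le1$, we have $WW^*\preceq WW^\dagger\preceq I$. This gives $BB^*\preceq AA^*$ and $\|\hat A\|_\F\ge\|B\|_\F$. Also $\|A-\hat A\|_\F^2=\|A\|_\F^2-\|\hat A\|_\F^2$, and the columns of $\hat A$ lie in the range of $B$. Finally, the minimum equals $\|A\|_\F^2+\|B\|_\F^2-2\|A^*B\|_*$, and the trace norm satisfies $\|A^*B\|_*\ge\tr(W^*A^*B)=\|B\|_\F^2$.
\end{proof}

The last quantity is the error measured in \cite{IwenOng}. For comparison, we recall the two known bounds \cite{HAPOD,GLPW} with their short proofs.

\begin{lemma}
\label{lem:known}
Truncating to rank $d$ at every node gives $\mathcal E\le(q+1)\tau(A)$. Frequent Directions gives $\mathcal E\le(1+d/(p+1))\tau(A)$. Both rules are deterministic and contractive.
\end{lemma}

\begin{proof}
Let $U$ contain $d$ leading left singular vectors of $A$. Truncation at $v$ loses $\tau(X_v)\le\tau(A_v)\le\|(I-UU^*)A_v\|_\F^2$. These losses sum to at most $\tau(A)$ over the nodes at any one distance from the root.

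Frequent Directions replaces each $\sigma_i^2(X_v)$ by $\max\{\sigma_i^2(X_v)-\sigma_{r+1}^2(X_v),0\}$, and truncates the final result $B'$ to rank $d$. Let $\mu=\sum_v\sigma^2_{r+1}(X_v)$ and $E=AA^*-B'B'^*$. Then $0\preceq E\preceq\mu I$ and $(r+1)\mu\le\tr E\le d\mu+\tau(A)$. Hence $\mu\le\tau(A)/(p+1)$, while $\|(B')_d\|_\F^2\ge\|U^*B'\|_\F^2\ge\|(A)_d\|_\F^2-d\mu$.
\end{proof}

We also need two facts about Gaussian matrices. The first is standard; see \cite{ChenDongarra} for sharp versions.

\begin{lemma}
\label{lem:gauss}
\begin{enumerate}
\item Let $\Gamma$ be an $n\times j$ standard Gaussian matrix with $n\ge2j$. If $s\in\{2,12\}$ and $n-j\ge s$, then $\E\,\sigma_{\min}(\Gamma)^{-s}\le Cn^{-s/2}$.
\item Let $H,H'$ be $m\times m$ matrices with $0\preceq H\preceq I$, $J:=\|H\|_\F^2\ge128$ and $\|H-H'\|_\F\le\eta\sqrt J$. Let $\Gamma$ be $m\times j$ standard Gaussian with $j\le J/16$. The orthogonal projectors $P,P'$ onto the ranges of $H\Gamma,H'\Gamma$ satisfy
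\begin{align*}
\E\|(I-P')P\|_\F^6\le C\eta^6j^3 .
\end{align*}
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $\nu=n-j+1$. For a fixed unit vector $z$, the number $1/(z^*(\Gamma^*\Gamma)^{-1}z)$ is distributed as $\|\gamma\|^2$, where $\gamma$ is standard Gaussian in dimension $\nu$. Now take $z$ uniformly random. With probability at least $C^{-j}$, its inner product with the last right singular vector of $\Gamma$ has modulus at least $1/2$. Since $j\le\nu$ and $n\le2\nu$,
\begin{align*}
\mathbb P\{\sigma_{\min}(\Gamma)\le t\sqrt n\}\le C^j\,\mathbb P\{\|\gamma\|\le2t\sqrt n\}\le(Ct)^\nu .
\end{align*}
Integrating this bound, with $\nu\ge s+1$, proves the claim.

(2) Because $(I-P')H\Gamma=(I-P')(H-H')\Gamma$, we have
\begin{align*}
\|(I-P')P\|_\F\le\|(H-H')\Gamma\|_\F/\sigma_{\min}(H\Gamma).
\end{align*}
The twelfth moment of the numerator is at most $C(\eta^2Jj)^6$ by Minkowski's inequality. The matrix $\Gamma^*H^2\Gamma$ is distributed as $\sum_it_i\gamma_i\gamma_i^*$, where the $t_i\in[0,1]$ are the eigenvalues of $H^2$ and the $\gamma_i$ are independent standard Gaussian vectors. The vector $(t_i)$ dominates a convex combination of $0$--$1$ vectors having $\lfloor J\rfloor$ ones each. The function $(t_i)\mapsto\lambda_{\min}(\sum_it_i\gamma_i\gamma_i^*)^{-6}$ is convex and nonincreasing. Part (1) therefore gives $\E\,\sigma_{\min}(H\Gamma)^{-12}\le CJ^{-6}$. The Cauchy--Schwarz inequality finishes the proof.
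\end{proof}

\subsection{A Guided Merging Algorithm}

Let $m=2d+2$. The nodes share two independent random matrices. The first, $\Pi$, is an $m\times D$ standard Gaussian matrix divided by $\sqrt m$. The second, $\Xi$, is an $m\times m$ standard Gaussian matrix, and $\Xi_j$ denotes its first $j$ columns. Besides $B_v$, each node forwards the $m\times m$ matrix
\begin{align*}
G_v:=\Pi A_vA_v^*\Pi^* ,
\end{align*}
which its parent obtains exactly by addition. This matrix and $\Xi$ determine a subspace of $\mathbb C^m$ in which the node is allowed to discard.

To define that subspace, put
\begin{align*}
\beta:=8+\ln\Big(1+\frac d{p+1}\Big),\qquad
\psi(x):=\min\{1,e^{\beta-x}\},\qquad
\phi(x):=\int_0^x\psi(t)\,dt,
\end{align*}
and $g(x):=\phi(x)-x\psi(x)$. The function $g$ vanishes on $[0,\beta]$. For $x\ge\beta$ it equals $\beta+1-(1+x)e^{\beta-x}$, which increases strictly to $\beta+1$. Hence, for a positive semidefinite $G$ of rank greater than $d$, there is a unique $\theta=\theta(G)>0$ with
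\begin{align}
\tr g(G/\theta)=d(\beta+1).
\label{eq:theta}
\end{align}
By Weyl's monotonicity theorem, $\theta(G)$ is nondecreasing in $G$. We call $y_i:=\lambda_i(G)/\theta-\beta$ the \emph{heights} of $G$. Next, with $y=x-\beta$, define
\begin{align*}
k(x):=e^{-(y-7)/2}\max\{0,\min\{1,\ y-7,\ \beta+1-y\}\},
\end{align*}
and set
\begin{align*}
H(G):=k(G/\theta),\qquad J(G):=\|H(G)\|_\F^2 .
\end{align*}
Thus $0\preceq H(G)\preceq I$, and $H(G)$ is supported on the eigenvectors with heights in $(7,\beta+1)$. If $\rank G\le d$, we set $\theta(G)=0$ and $H(G)=0$.

\begin{definition}
\label{def:guide}
The matrix $G$ is \emph{crowded} if $\rank G>d$ and more than $r$ of its heights exceed $8$. Its \emph{guide} $Z(G)\subseteq\mathbb C^m$ is defined as follows.
\begin{enumerate}
\item If $\rank G\le d$, then $Z(G)=\ker G$.
\item If $\rank G>d$ and $G$ is not crowded, then $Z(G)$ is spanned by the eigenvectors of height at most $8$.
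\item If $G$ is crowded, let $j(G)$ be the power of two in $(J(G)/64,J(G)/32]$. Then $Z(G)$ is the orthogonal sum of the span of the eigenvectors of height at most $7$ and the range of $H(G)\Xi_{j(G)}$.
\end{enumerate}
\end{definition}

In the first two cases the guide has codimension at most $r$. The next lemma shows that the third case is well defined and leaves some room to spare.

\begin{lemma}
\label{lem:count}
If $G$ is crowded, then $J(G)\ge128$, and almost surely $Z(G)$ has codimension at most $d-j(G)/2$.
\end{lemma}

\begin{proof}
Let $n_7$ and $n_8$ count the heights exceeding $7$ and $8$. Then $n_7\ge n_8\ge d+p+1$. Put $h_i=1-g(y_i+\beta)/(\beta+1)\in[0,1]$, so that $\sum_i(1-h_i)=d$ by \eqref{eq:theta}. For $y_i\ge0$ we have
\begin{align*}
h_i=\frac{1+\beta+y_i}{1+\beta}\,e^{-y_i},
\end{align*}
which decreases with $y_i$ and is below $1/2$ when $y_i>7$. Consequently $n_7\le2d$, and
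\begin{align*}
\sum_{y_i>8}h_i\ \ge\ \frac{n_7-n_8}{2}+n_8-d\ \ge\ \frac{n_7-d}{2}.
\end{align*}
The terms with $y_i>\beta$ contribute at most $2d\cdot2e^{-\beta}\le(p+1)/4\le(n_7-d)/4$. For $8<y_i\le\beta$ we have $h_i\le2e^{-y_i}=2e^{-7}k(y_i+\beta)^2$. Writing $J=J(G)$ and $j=j(G)$, we conclude that
\begin{align*}
1\le n_7-d\le8e^{-7}J\le J/128\le j/2 .
\end{align*}
Finally, $\rank H(G)\ge J\ge j$, so $H(G)\Xi_j$ has rank $j$ almost surely. The codimension is then $n_7-j\le d-j/2$.
\end{proof}

Algorithm~\ref{alg:guided} keeps every combination of incoming columns that is needed outside the guide. It applies the shrinkage step of Frequent Directions to what remains.

\begin{algorithm}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{Guided hierarchical SVD of $A=[A^1|\cdots|A^M]$.}
\label{alg:guided}
\begin{algorithmic}[1]
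\REQUIRE a merge tree, $d$, $p$, and the shared matrices $\Pi$ and $\Xi$.
\ENSURE $B$, whose singular values and left singular vectors approximate those of $(A)_d$.
\FOR{each node $v$, children before parents}
\STATE Form $X_v$. Set $G_v:=(\Pi X_v)(\Pi X_v)^*$ at a leaf, and $G_v:=\sum_cG_c$ over the children otherwise.
\STATE Let $Q$ be the orthogonal projector onto $Z(G_v)^\perp$, and let $\kappa:=\rank Q$.
\STATE Let the columns of $O$ be an orthonormal basis for the range of $(Q\Pi X_v)^*$.
\STATE Compute the reduced SVD $\Pi X_v(I-OO^*)=\sum_i\sigma_i\xi_i\zeta_i^*$. Set $\mu:=\sigma^2_{r-\kappa+1}$, or $\mu:=0$ if there is no such singular value.
\STATE Let $K_v$ consist of the columns of $O$ and the vectors $\sqrt{1-\mu/\sigma_i^2}\,\zeta_i$ with $\sigma_i^2>\mu$.
\STATE Set $B_v:=X_vK_v$, and forward $B_v$ and $G_v$.
\ENDFOR
\STATE Return the $d$ leading scaled left singular vectors of $B_{\rm root}$ as $B$.
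\end{algorithmic}
\end{algorithm}

The matrix $K_v$ has at most $\kappa+(r-\kappa)$ columns. These are orthogonal and have norm at most one. After the last line is absorbed into the step at the root, Algorithm~\ref{alg:guided} is therefore a contractive linear merge rule.

\begin{remark}
\label{rem:right}
The data need not be revisited to obtain the right singular vectors. If the nodes retain their matrices $K_v$, the rows of $W$ belonging to each leaf can be formed by passing $r\times d$ matrices down the tree.
\end{remark}

\subsection{Theoretical Justification}

Until the proof of Theorem~\ref{thm:upper} we fix $\Pi$, so that the $G_v$ are deterministic and only $\Xi$ is random. We abbreviate $\theta(G_v)$ to $\theta_v$, and likewise for $H$, $J$ and $j$. A node is called crowded if $G_v$ is. Put
\begin{align*}
T:=\sum_{i>d}\lambda_i(G_{\rm root}),\qquad
\Delta_v:=\Pi X_v(I-K_vK_v^*)X_v^*\Pi^* .
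\end{align*}
Here $K_v$ is the matrix from line 6, also at the root. Our goal is to bound $\E\sum_v\tr\Delta_v$ by $C\beta T$. We begin with the basic properties of the discarded matrices $\Delta_v$.

\begin{lemma}
\label{lem:discard}
Each $\Delta_v$ is positive semidefinite with range in $Z(G_v)$, and it vanishes if $\rank G_v\le d$. If $v$ is crowded, then $\|\Delta_v\|_2\le2\tr\Delta_v/j_v$. For every node,
\begin{align}
E_v:=\sum_{u\le v}\Delta_u=G_v-\Pi B_vB_v^*\Pi^*\preceq G_v .
\label{eq:budget}
\end{align}
\end{lemma}

\begin{proof}
Line 4 ensures that $Q\Pi X_v(I-OO^*)=0$, so each $\xi_i$ lies in $Z(G_v)$. Line 6 gives
\begin{align*}
\Delta_v=\sum_i\min\{\sigma_i^2,\mu\}\,\xi_i\xi_i^* .
\end{align*}
Hence $\|\Delta_v\|_2\le\mu$ and $\tr\Delta_v\ge(r-\kappa+1)\mu$. At a crowded node $r-\kappa+1\ge j_v/2$ by Lemma~\ref{lem:count}. The identity in \eqref{eq:budget} telescopes. If $\rank G_v\le d$, then $\Delta_v\preceq G_v$ has its range in $\ker G_v$, and so is zero.
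\end{proof}

Next we introduce a smoothed version of the tail energy. For $\rank G>d$ and $\theta=\theta(G)$, let
\begin{align*}
Y(G):=\psi(G/\theta),\qquad
\Phi(G):=\tr\big(Y(G)G\big)=\theta\big[\tr\phi(G/\theta)-d(\beta+1)\big],
\end{align*}
where the last equality is \eqref{eq:theta}. For $\rank G\le d$ let $\Phi(G)=0$. Since $\phi(x)\le\min\{x,\beta+1\}$,
\begin{align}
0\le\Phi(G)\le\sum_{i>d}\lambda_i(G).
\label{eq:phitail}
\end{align}
The following lemma shows that $\Phi$ lies below its tangents, by an amount that controls the change in $H$. Its proof uses the double eigenvector expansion familiar from Klein's inequality.

\begin{lemma}
\label{lem:potential}
Let $G_0,G\succeq0$ with $\rank G_0>d$, and put $\mathcal D:=\tr(Y(G_0)G)-\Phi(G)$. Then $\mathcal D\ge0$, and
\begin{align}
\theta(G)\,\|H(G)-H(G_0)\|_\F^2&\le9e^7\,\mathcal D,\label{eq:pinsker}\\
\tr\big(H(G_0)^2G\big)&\le(2\beta+2)\,\theta(G)J(G_0)+e^7\,\mathcal D.\label{eq:growth}
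\end{align}
\end{lemma}

\begin{proof}
Note that $k^2\le e^7\psi$. If $\rank G\le d$, all the claims follow from this and $\theta(G)=\Phi(G)=0$. Otherwise consider the scalar function
\begin{align*}
\delta(x,x_0):=\int_{x_0}^x\big(\psi(x_0)-\psi(t)\big)\,dt=g(x_0)+\psi(x_0)x-\phi(x)\ \ge\ 0 .
\end{align*}
If $x,x_0\ge\beta$ and $t=x-x_0$, then
\begin{align}
\delta(x,x_0)=\psi(x_0)(t-1+e^{-t})\ge\psi(x_0)(1-e^{-t/2})^2=\big(\sqrt{\psi(x)}-\sqrt{\psi(x_0)}\big)^2 .
\label{eq:scalar}
\end{align}
Raising an argument that is below $\beta$ up to $\beta$ does not change $\psi$ and does not increase $\delta$. The inequality between the two ends of \eqref{eq:scalar} therefore holds for all $x,x_0\ge0$. Since $\sqrt\psi$ is monotone and $|k'|\le3e^{7/2}|(\sqrt\psi)'|$ almost everywhere, we obtain
\begin{align}
(k(x)-k(x_0))^2\le9e^7\delta(x,x_0).
\label{eq:scalar1}
\end{align}
If $k(x_0)\ne0$, then $\beta<x_0<2\beta+1$. For $x\ge x_0+1$, the first equality in \eqref{eq:scalar} gives $\delta(x,x_0)\ge\psi(x_0)(x-x_0-1)$. Thus, in all cases,
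\begin{align}
k(x_0)^2x\le(2\beta+2)k(x_0)^2+e^7\delta(x,x_0).
\label{eq:scalar2}
\end{align}

Let $(x_i,z_i)$ and $(x_l^0,z_l^0)$ be orthonormal eigenpairs of $G/\theta(G)$ and $G_0/\theta(G_0)$. The weights $w_{il}=|z_i^*z_l^0|^2$ form a doubly stochastic matrix. Using \eqref{eq:theta} for $G_0$, we find
\begin{align*}
\theta(G)\sum_{i,l}w_{il}\,\delta(x_i,x_l^0)
=\theta(G)d(\beta+1)+\tr(Y(G_0)G)-\theta(G)\tr\phi(G/\theta(G))=\mathcal D .
\end{align*}
This proves $\mathcal D\ge0$. Summing \eqref{eq:scalar1} and \eqref{eq:scalar2} with the weights $\theta(G)w_{il}$ gives \eqref{eq:pinsker} and \eqref{eq:growth}.
\end{proof}

In particular, if $G\succeq\sum_iG_i+\Delta$ with all the matrices positive semidefinite and $\rank G>d$, then
\begin{align}
\Phi(G)=\tr(Y(G)G)\ \ge\ \sum_i\Phi(G_i)+\tr(Y(G)\Delta).
\label{eq:super}
\end{align}
If $\rank G\le d$, then $\Phi(G)$ and all the $\Phi(G_i)$ are zero. So $\Phi$ is always superadditive.

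We now divide the nodes with $\rank G_v>d$ into two classes. Let $L_v$ be the projector onto the eigenvectors of $G_v$ of height at most $8$. Call $v$ \emph{light} if $\tr(L_v\Delta_v)\ge\frac12\tr\Delta_v$, and \emph{heavy} otherwise. The losses at light nodes can be charged directly to the potential.

\begin{lemma}
\label{lem:light}
Almost surely, $\sum_{v\ {\rm light}}\tr\Delta_v\le C\beta T$.
\end{lemma}

\begin{proof}
Put $a=\beta+8$, $\epsilon=1/(16a+8)$ and $\tilde G_v=G_v+\epsilon E_v$. By \eqref{eq:budget},
\begin{align*}
G_v\preceq\tilde G_v\preceq(1+\epsilon)G_v .
\end{align*}
Fix a light node, and let $\tilde L$ be the spectral projector of $\tilde G_v$ for the interval $[0,(a+1)\theta_v]$. Consider
\begin{align*}
F=\big(I+G_v/(a\theta_v)\big)^{-1},\qquad\tilde F=\big(I+\tilde G_v/(a\theta_v)\big)^{-1}.
\end{align*}
We have $F/(1+\epsilon)\preceq\tilde F\preceq F$, so $\|F-\tilde F\|_2\le\epsilon$. The eigenvalues of $F$ on the range of $L_v$ are at least $1/2$. Those of $\tilde F$ on the range of $I-\tilde L$ are at most $1/2-1/(4a+2)$. The $\sin\Theta$ theorem \cite{DavisKahan} bounds $\|L_v(I-\tilde L)\|_2$ by the norm of the perturbation divided by this separation, that is, by $\epsilon(4a+2)=1/4$. It follows that
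\begin{align*}
\|\tilde L\Delta_v^{1/2}\|_\F\ge\|L_v\Delta_v^{1/2}\|_\F-\tfrac14\|\Delta_v^{1/2}\|_\F\ge\Big(\frac1{\sqrt2}-\frac14\Big)\sqrt{\tr\Delta_v},
\end{align*}
and so $\tr(\tilde L\Delta_v)\ge\frac15\tr\Delta_v$.

Since $\theta(\tilde G_v)\ge\theta_v$ and $\psi$ is nonincreasing, $Y(\tilde G_v)\succeq e^{-9}\tilde L$. Moreover $\tilde G_v\succeq\sum_c\tilde G_c+\epsilon\Delta_v$, where the sum runs over the children and is empty at a leaf. Thus \eqref{eq:super} yields
\begin{align*}
\Phi(\tilde G_v)-\sum_c\Phi(\tilde G_c)\ge\frac{\epsilon}{5e^9}\tr\Delta_v .
\end{align*}
The left side is nonnegative at every other node. Its sum over all nodes is $\Phi(\tilde G_{\rm root})$, which is at most $(1+\epsilon)T$ by \eqref{eq:phitail}. The claim follows because $1/\epsilon\le C\beta$.
\end{proof}

To treat the heavy nodes, we first show that the matrices $H_v$ can be covered by a family of small total weight. This is the step that removes the dependence on the size and shape of the tree.

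\begin{lemma}
\label{lem:net}
For each $\epsilon\in(0,1)$ there are a set $\mathcal N$ of crowded nodes and a map $\pi$ from the crowded nodes to $\mathcal N$, both independent of $\Xi$, such that
\begin{align*}
u\le\pi(u),\qquad\|H_u-H_{\pi(u)}\|_\F\le\epsilon\|H_{\pi(u)}\|_\F,\qquad\sum_{w\in\mathcal N}\theta_wJ_w\le C\epsilon^{-2}T .
\end{align*}
\end{lemma}

\begin{proof}
For this proof only, attach to each leaf one child for each column of its block. These new nodes have $\rank G\le1\le d$, and hence $H=0$ and $\Phi=0$. At each original node let $\gamma_u=\Phi(G_u)-\sum_c\Phi(G_c)\ge0$. By \eqref{eq:phitail}, $\sum_u\gamma_u\le T$.

Among the crowded nodes at which $\pi$ is not yet defined, choose one closest to the root, call it $w$, and add it to $\mathcal N$. Follow each downward path from $w$ until it first reaches a node $b$ with $\|H_b-H_w\|_\F>\epsilon\|H_w\|_\F$. Such a node exists, since $H_w\ne0$ and $H$ vanishes at the end of the path. Let $\partial w$ be the set of these stopping nodes. Let $\mathcal R_w$ be the set of nodes visited before stopping, including $w$. Define $\pi(u)=w$ for the crowded nodes of $\mathcal R_w$, and repeat. The sets $\mathcal R_w$ are disjoint. Indeed, if two of them met, the lower of their two roots would lie in the other set and would not have been chosen.

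We have $G_w=\sum_{b\in\partial w}G_b$. The numbers $\mathcal D_b=\tr(Y(G_w)G_b)-\Phi(G_b)$ therefore satisfy
\begin{align*}
\sum_{b\in\partial w}\mathcal D_b=\Phi(G_w)-\sum_{b\in\partial w}\Phi(G_b)=\sum_{u\in\mathcal R_w}\gamma_u .
\end{align*}
By \eqref{eq:pinsker} and the stopping rule, $\theta_bJ_w\le9e^7\epsilon^{-2}\mathcal D_b$. The eigenvalues of $G_w$ on the range of $H_w$ exceed $\beta\theta_w$. Hence \eqref{eq:growth} gives
\begin{align*}
\beta\theta_wJ_w\le\tr(H_w^2G_w)=\sum_{b\in\partial w}\tr(H_w^2G_b)\le C\beta\epsilon^{-2}\sum_{u\in\mathcal R_w}\gamma_u .
\end{align*}
Dividing by $\beta$ and summing over $w$ completes the proof.
\end{proof}

Nearby matrices $H_u$ produce nearby random subspaces, but only with high probability, and the number of nodes is unbounded. A union bound over the nodes is therefore not available. Instead we apply Lemma~\ref{lem:net} at all scales.

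\begin{lemma}
\label{lem:heavy}
$\E\sum_{u\ {\rm heavy}}\tr\Delta_u\le C\beta T$.
\end{lemma}

\begin{proof}
Let $P_{w,j}$ be the projector onto the range of $H_w\Xi_j$. For $s=0,1,\dots$, let $\mathcal N_s$ and $\pi_s$ be given by Lemma~\ref{lem:net} with $\epsilon_s=4^{-s}/8$. Consider all triples $(s,w,j)$ in which $w\in\mathcal N_s$ and $j$ is one of the three powers of two in $(J_w/128,J_w/16]$. Call such a triple an \emph{anchor} if $s=0$, or if $s\ge1$ and
\begin{align*}
\|(I-P_{\pi_{s-1}(w),j})P_{w,j}\|_\F>2^{-s-2}\sqrt j .
\end{align*}
For $s\ge1$ we have $\|H_w-H_{\pi_{s-1}(w)}\|_\F\le2\epsilon_{s-1}\sqrt{J_w}$. By Lemma~\ref{lem:gauss}(2) and Markov's inequality, a given triple is an anchor with probability at most $C2^{-6s}$. Therefore
\begin{align}
\E\sum_{(s,w,j)\ {\rm anchor}}\theta_wJ_w\le C\sum_{s\ge0}2^{-6s}16^s\,T\le CT .
\label{eq:anchors}
\end{align}

We now assign every heavy node $u$ to an anchor. Such a node is crowded, because otherwise the range of $\Delta_u$ would lie in that of $L_u$. Write $j=j_u$. By Definition~\ref{def:guide}(3),
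\begin{align}
\tr(P_{u,j}\Delta_u)\ge\tfrac12\tr\Delta_u .
\label{eq:half}
\end{align}
The tree is finite, so there is an $S$ with $H_{\pi_S(u)}=H_u$. Define $u_S=\pi_S(u)$ and $u_{s-1}=\pi_{s-1}(u_s)$ for $s=S,\dots,1$. Since $\sum_s\epsilon_s=1/6$, each ratio $\|H_u\|_\F/\|H_{u_s}\|_\F$ lies in $[5/6,e^{1/6}]$. Thus $J_u/2\le J_{u_s}\le2J_u$, and every $(s,u_s,j)$ is one of the triples considered above. Take the largest $s\le S$ for which it is an anchor, put $w=u_s$, and assign $u$ to $(s,w,j)$. Note that $u\le w$.

Any three orthogonal projectors satisfy
\begin{align*}
\|(I-P'')P\|_\F\le\|(I-P'')P'\|_\F+\|(I-P')P\|_\F .
\end{align*}
None of the triples with index in $\{s+1,\dots,S\}$ is an anchor, so
\begin{align*}
\|(I-P_{w,j})P_{u,j}\|_\F\le\sum_{t\ge1}2^{-t-2}\sqrt j=\tfrac14\sqrt j .
\end{align*}
Combining this with \eqref{eq:half} and the bound on $\|\Delta_u\|_2$ in Lemma~\ref{lem:discard}, we obtain
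\begin{align*}
\|P_{w,j}\Delta_u^{1/2}\|_\F\ge\|P_{u,j}\Delta_u^{1/2}\|_\F-\tfrac14\sqrt j\,\|\Delta_u\|_2^{1/2}\ge\Big(\frac1{\sqrt2}-\frac{\sqrt2}4\Big)\sqrt{\tr\Delta_u}.
\end{align*}
That is, $\tr\Delta_u\le8\tr(P_{w,j}\Delta_u)$.

All the nodes assigned to one anchor $(s,w,j)$ lie in the subtree of $w$. By \eqref{eq:budget}, their total loss is at most
\begin{align*}
8\tr(P_{w,j}E_w)\le8\tr(P_{w,j}G_w)\le8j(2\beta+1)\theta_w\le C\beta\theta_wJ_w .
\end{align*}
Here we used that the eigenvalues of $G_w$ on the range of $H_w$ are below $(2\beta+1)\theta_w$. Summing over the anchors and applying \eqref{eq:anchors} finishes the proof.
\end{proof}

We can now prove the error bound for Algorithm~\ref{alg:guided}. All that remains is to pass from $\Pi A$ back to $A$.

\begin{thm}
\label{thm:upper}
There is an absolute constant $C$ with the following property. For every $d\ge1$ and $p\ge0$, every merge tree, and every $A$ chosen independently of $\Pi$ and $\Xi$, the output of Algorithm~\ref{alg:guided} satisfies $BB^*\preceq AA^*$ and
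\begin{align*}
\E\big(\|A\|_\F^2-\|B\|_\F^2\big)\le C\ln\Big(2+\frac d{p+1}\Big)\|A-(A)_d\|_\F^2 .
\end{align*}
The same bound holds for each of the errors in Lemma~\ref{lem:measures}.
\end{thm}

\begin{proof}
Write $B_{\rm root}=AW_0$ for the matrix before the final truncation, and put $R=(I-W_0W_0^*)^{1/2}$. Then $\|R\|_2\le1$, and
\begin{align*}
\|AR\|_\F^2=\|A\|_\F^2-\|B_{\rm root}\|_\F^2,\qquad\|\Pi AR\|_\F^2=\sum_v\tr\Delta_v .
\end{align*}
Let $U$ contain $d$ leading left singular vectors of $A$, and let $A'=(I-UU^*)A$. The matrix $\Pi UU^*A$ has rank at most $d$, so $T\le\|\Pi A'\|_\F^2$. Furthermore,
\begin{align*}
\|AR\|_\F^2&=\|U^*AR\|_\F^2+\|A'R\|_\F^2\\
&\le\sigma_{\min}(\Pi U)^{-2}\,\|\Pi(A-A')R\|_\F^2+\tau(A)\\
&\le2\sigma_{\min}(\Pi U)^{-2}\big(\|\Pi AR\|_\F^2+\|\Pi A'\|_\F^2\big)+\tau(A).
\end{align*}
Averaging over $\Xi$ with Lemmas~\ref{lem:light} and \ref{lem:heavy} gives
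\begin{align}
\E_\Xi\|AR\|_\F^2\le C\beta\,\sigma_{\min}(\Pi U)^{-2}\,\|\Pi A'\|_\F^2+\tau(A).
\label{eq:conditional}
\end{align}
Since $U^*A'=0$, the Gaussian matrices $\Pi U$ and $\Pi A'$ are independent. We have $\E\|\Pi A'\|_\F^2=\tau(A)$, and $\E\,\sigma_{\min}(\Pi U)^{-2}\le C$ by Lemma~\ref{lem:gauss}(1). The final truncation loses a further $\tau(B_{\rm root})\le\tau(A)$. The theorem follows, since $\beta\le C\ln(2+d/(p+1))$.
\end{proof}

In particular, the recovery is almost surely exact when $\rank A\le d$. The method is also stable under corruption of the data. If it is run on $A+\Psi$, with $\Psi$ independent of its randomness, then $\tau(A+\Psi)\le2\tau(A)+2\|\Psi\|_\F^2$. The output therefore satisfies $\E\|A-\hat A\|_\F^2\le C\beta(\tau(A)+\|\Psi\|_\F^2)$.

Theorem~\ref{thm:upper} depends on neither the depth nor the number of leaves, and the algorithm draws no new randomness as it runs. For these reasons the theorem extends to networks in which summaries circulate repeatedly.

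\begin{coro}
\label{coro:gossip}
Suppose that summaries $(B,G)$ are created from the blocks and merged by lines 2--7 of Algorithm~\ref{alg:guided}. Suppose that they may also be copied, and rescaled to $(\sqrt\omega B,\omega G)$ with $\omega>0$. Let the schedule be finite and independent of $\Pi$ and $\Xi$. Consider any resulting summary, let $\omega_i$ be the total weight with which $A^i$ enters it, and put $A_\omega=[\sqrt{\omega_1}A^1|\cdots|\sqrt{\omega_M}A^M]$. Then $BB^*\preceq A_\omega A_\omega^*$ and
\begin{align*}
\E\big(\|A_\omega\|_\F^2-\|(B)_d\|_\F^2\big)\le C\ln\Big(2+\frac d{p+1}\Big)\tau(A_\omega).
\end{align*}
If all the $\omega_i$ are positive, the projector $P$ onto the range of $(B)_d$ satisfies
\begin{align*}
\E\|A-PA\|_\F^2\le C\ln\Big(2+\frac d{p+1}\Big)\frac{\max_i\omega_i}{\min_i\omega_i}\,\tau(A).
\end{align*}
\end{coro}

\begin{proof}
Unroll the history of the summary into a tree, duplicating a subtree whenever its output was copied. We have $\theta(\omega G)=\omega\theta(G)$, so rescaling does not change the guide or the matrix $K_v$. All the weights can therefore be moved to the leaves. The result is a run of Algorithm~\ref{alg:guided} on a matrix with Gram matrix $A_\omega A_\omega^*$, and Theorem~\ref{thm:upper} applies. For the last claim, use $\|(I-P)A\|_\F^2\le\|(I-P)A_\omega\|_\F^2/\min_i\omega_i$ and $\tau(A_\omega)\le\tau(A)\max_i\omega_i$.
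\end{proof}

For example, each node of a network may repeatedly replace its summary by a weighted average of those of its neighbors. Once the weights have mixed to within a constant factor, every node holds a subspace with the guarantee of Theorem~\ref{thm:upper}, however many rounds were performed. Forgetting factors are covered in the same way.

\subsection{Communication and Arithmetic Costs}

A message consists of at most $D(d+p)+(2d+2)^2$ numbers. The second term is no more than one additional column when $D\ge(2d+2)^2$, and the method is intended for $D\gg d$. For $r\le D$, merging $n$ summaries takes $O(nDr^2)$ operations, together with the solution of the monotone scalar equation \eqref{eq:theta}. Here small dense SVDs are counted at their usual cubic cost. The only operations in dimension $D$ are the products $\Pi X_v$ and $X_vK_v$. In the same way, a leaf with $N_i$ columns takes $O(DN_ir+r^3)$ operations.

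\begin{remark}
The Gaussian matrix $\Pi$ need not be stored if a bound with constant probability suffices. Inequality \eqref{eq:conditional} holds for any fixed $\Pi$ for which $\Pi U$ is injective. Suppose that $\E\,\Pi^*\Pi=I$, and that $\sigma_{\min}(\Pi U)\ge1/2$ with probability at least $0.99$. Markov's inequality then gives $\mathcal E\le C\beta\tau(A)$ with probability at least $0.9$. Scaled sign matrices with $O(d)$ rows and $O(d)$-wise independent entries have both properties \cite{CW}, and they can be generated from a short seed.
\end{remark}

\section{Lower Bounds}
\label{sec:lower}

We now show that no linear merge rule improves on the preceding bounds by more than a constant factor. In this section the tree is fixed, has depth $q\ge1$, and has at least two children at every internal node. Define
\begin{align*}
\rho_{\rm rand}:=\inf\ \sup_{A:\ \tau(A)>0}\frac{\E\|A-\hat A\|_\F^2}{\tau(A)} .
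\end{align*}
The infimum is over all randomized linear merge rules, and the supremum is over all blocks of all sizes. Define $\rho_{\det}$ in the same way for deterministic rules. The rules need not be contractive. By Definition~\ref{def:rule}, they may also use unlimited side information about the data below each node.

\begin{thm}
\label{thm:optimal}
With $x=d/(p+1)$, we have
\begin{align*}
1+\tfrac18\min\{q,\ln(1+x)\}&\le\rho_{\rm rand}\le1+C\min\{q,\ln(1+x)\},\\
1+\tfrac18\min\{q,x\}&\le\rho_{\det}\le1+\min\{q,x\}.
\end{align*}
If $p=0$, then $\rho_{\det}=1+\min\{q,d\}$. If $p=0$ and $q\ge d$, then $\rho_{\rm rand}\ge\sum_{i=1}^{d+1}1/i$.
\end{thm}

\begin{proof}
The deterministic upper bound is Lemma~\ref{lem:known}. It implies the randomized upper bound when $x\le1$. For $x>1$, combine it with Theorem~\ref{thm:upper}.

For the lower bounds, choose integers $t>p$ and $1\le L\le q$, and put $D=d+t$ and $h=t-p$. Take nodes $v_0,\dots,v_L$ such that $v_L$ is the root and $v_{l-1}$ is a child of $v_l$. We shall choose nested orthogonal projectors $I=F_0\succeq F_1\succeq\cdots\succeq F_L$ of ranks $D=n_0>n_1>\cdots>n_L=t$. Place the block $I_D$ at a leaf in the subtree of $v_0$. For each $l\ge1$, place $\sqrt\Lambda$ times an orthonormal basis for the range of $F_{l-1}-F_l$ at a leaf in the subtree of a sibling of $v_{l-1}$. Here $\Lambda>0$ is a parameter. All other blocks are zero. Then
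\begin{align*}
S_l:=A_{v_l}A_{v_l}^*=I+\Lambda(I-F_l),\qquad\tau(A)=t .
\end{align*}

Put $R_l=A_{v_l}(I-W_{v_l}W_{v_l}^\dagger)A_{v_l}^*$ and $\mathcal L=\tr R_L=\|A-\hat A\|_\F^2$. The range of $W_v$ lies in the direct sum of the ranges of the children's matrices $W_c$. Hence $R_0\preceq R_1\preceq\cdots\preceq R_L$, and so
\begin{align}
\mathcal L\ge\tr(F_LR_L)+\sum_{l=0}^{L-1}\tr\big((F_l-F_{l+1})R_l\big).
\label{eq:split}
\end{align}
The matrix $S_l-R_l$ has rank at most $r$. Therefore $N_l=S_l^{-1/2}R_lS_l^{-1/2}\succeq0$ has the eigenvalue $1$ with multiplicity at least $h$. Now write
\begin{align*}
N_l=N_l^{1/2}F_lN_l^{1/2}+N_l^{1/2}(I-F_l)N_l^{1/2}.
\end{align*}
The first term has the same eigenvalues as $F_lN_lF_l=F_lR_lF_l$, and the second has trace at most $\mathcal L/\Lambda$. By Ky Fan's inequality,
\begin{align}
\sum_{i=1}^h\lambda_i(F_lR_lF_l)\ge h-\mathcal L/\Lambda .
\label{eq:hole}
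\end{align}
At the root the rank is at most $d$, so the same argument gives $\tr(F_LR_L)\ge t-\mathcal L/\Lambda$.

\emph{Randomized rules.} Let each $F_l$ be a coordinate projector, and obtain $F_{l+1}$ by keeping a uniformly random subset of $n_{l+1}$ of its coordinates. Given $F_l$, this choice is independent of $R_l$. Thus
\begin{align*}
\E\tr((F_l-F_{l+1})R_l)=(1-n_{l+1}/n_l)\,\E\tr(F_lR_l).
\end{align*}
By \eqref{eq:split} and \eqref{eq:hole},
\begin{align*}
\Big(1+\frac{L+1}\Lambda\Big)\E\mathcal L\ge t+h\sum_{l=0}^{L-1}\Big(1-\frac{n_{l+1}}{n_l}\Big).
\end{align*}
Some fixed choice of the projectors attains at least this average. Letting $\Lambda\to\infty$, we obtain
\begin{align}
\rho_{\rm rand}\ge1+\frac{t-p}t\sum_{l=0}^{L-1}\Big(1-\frac{n_{l+1}}{n_l}\Big).
\label{eq:randlower}
\end{align}
Take $t=2(p+1)$, so that $(t-p)/t\ge1/2$. If $x\le2$, the choice $L=1$ gives
\begin{align}
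\rho_{\rm rand}\ge1+\frac{d}{2(d+t)}\ge1+\frac x8 ,
\label{eq:smallx}
\end{align}
which suffices. If $x>2$, let $\ell=\lfloor\log_2(1+x/2)\rfloor\ge1$, $L=\min\{q,\ell\}$, and $n_l=2^{L-l}t$ for $l\ge1$. Every term of the sum in \eqref{eq:randlower} is then at least $1/2$, so $\rho_{\rm rand}\ge1+L/4$. This suffices because $\ln(1+x)\le\ln(2^{\ell+2}-1)\le2\ell$. For $p=0$ and $q\ge d$, the choice $t=1$, $L=d$, $n_l=d+1-l$ gives the harmonic sum.

\emph{Deterministic rules.} If $x<1$, use \eqref{eq:smallx}. Otherwise take $t=2p+1$, so that $h=p+1$, and take $L=\min\{q,\lfloor x\rfloor\}$. Let $n_l=D-lh$ for $l<L$. Then $n_l-n_{l+1}\ge h$ for every $l<L$. The matrix $R_l$ is determined by the blocks below $v_l$. We may therefore choose $F_l-F_{l+1}$ to project onto $n_l-n_{l+1}$ leading eigenvectors of the compression of $R_l$ to the range of $F_l$. Now \eqref{eq:split} and \eqref{eq:hole} give $(1+(L+1)/\Lambda)\mathcal L\ge t+Lh$. Letting $\Lambda\to\infty$ shows that $\rho_{\det}\ge1+Lh/t$. This is at least $1+\frac14\min\{q,x\}$, and it equals $1+\min\{q,d\}$ when $p=0$.
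\end{proof}

The error measured in \cite{IwenOng} can be smaller than $\|A-\hat A\|_\F$. The same construction shows that, even in that measure, no contractive rule without oversampling attains a constant independent of both $q$ and $d$.

\begin{coro}
\label{coro:procrustes}
Let $p=0$ and $L=\min\{q,\lfloor\log_2(d+1)\rfloor\}$. For every randomized contractive rule there is an input with $\tau(A)>0$ for which
\begin{align*}
\E\min_{V\ {\rm unitary}}\|[B|0]-AV\|_\F^2\ge\frac{\sqrt L}{128}\,\tau(A).
\end{align*}
\end{coro}

\begin{proof}
Use the random instance above with $t=1$, $n_l=2^{L-l}$ for $l\ge1$, and $\Lambda=\sqrt L$. Denote the minimum by $\mathcal P$. Since $0\preceq R_L\preceq AA^*-BB^*$ and $\|B\|_2^2\le\|A\|_2^2=1+\Lambda$,
\begin{align*}
\|R_L\|_\F^2\le\|AA^*-BB^*\|_\F^2\le4(1+\Lambda)\mathcal P .
\end{align*}
Let $z_l$ be a unit eigenvector of $N_l$ with eigenvalue $1$, chosen as a function of $N_l$. Then $R_L\succeq S_l^{1/2}z_lz_l^*S_l^{1/2}$.

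If $\E\|F_lz_l\|^2\le1/2$ for some $l<L$, then $\E\|R_L\|_\F\ge\E z_l^*S_lz_l\ge\Lambda/2$. Otherwise, for each $l<L$, the diagonal block of $R_L$ on the range of $F_l-F_{l+1}$ has norm at least $\|(F_l-F_{l+1})z_l\|^2$, whose expectation is at least $1/4$. These $L$ blocks are disjoint. In both cases $\E\|R_L\|_\F^2\ge L/16$, and the claim follows.
\end{proof}

\section{Concluding Remarks}

We have determined, up to an absolute constant, the excess reconstruction error of the best linear merge rule as a function of the depth, the rank and the oversampling. Without oversampling and on deep trees, the optimal squared error ratio is $d+1$ for deterministic rules and of order $\log d$ for randomized ones. The randomized rule needs one sweep, shared random matrices, and $O(d^2)$ extra numbers per message. It applies unchanged on networks with cycles.

Two limitations should be noted. First, the constant in Theorem~\ref{thm:upper} is large and has not been optimized. The improvement over \eqref{eq:classical} is asymptotic in $d/(p+1)$, and no numerical experiments or roundoff analysis are presented. Second, Theorem~\ref{thm:optimal} concerns the factorization with both of its factors. For the error measure of \cite{IwenOng} and contractive rules, our bounds leave the squared ratio on deep trees between $\sqrt{\log d}$ and $\log d$ when $p=0$. If only the left singular subspace is required, we do not know whether a constant ratio is possible on arbitrary trees without oversampling.

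\end{document}
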